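# Provable Witness Properties and the Elimination of the Prolog Cut on Finite-Domain Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrews' witness properties require the response to a query to agree with the responses to its ground instances. Prolog's hard cut violates them, and his firm cut restores them by a mode restriction. This paper asks whether they can be guaranteed without losing the speed of hard cut. An operational semantics for cut-free programs is described, which adds case analysis and a lazy conditional to sound negation as failure. It is logically sound and has the witness properties for every program.

Its power is then determined exactly for finite-domain goals (lists of bits and variables), and for polynomial-time predicates whose answers are ground and succeed when asked again. Such a predicate has a polynomial-time cut-free program with the same first results if and only if its failure property has polynomial-time constructible extended Frege proofs. Given Frege proofs, the lazy conditional is not needed. In particular, a logic program with negation completes partial permutation matrices without repeated variables in polynomial time. With firm cut, every program for this task needs time exponential in the dimension.

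## 1 Introduction

Prolog programmers who need speed commonly turn to the cut. The cut lets a program discover which of its arguments are bound, and then run whichever algorithm suits the call. A predicate that completes a partly filled permutation matrix, for example, can collect the unbound cells and pass them to a matching algorithm. Such a predicate may behave exactly like a logical relation, but nothing in the language guarantees that it does.

Andrews (2003) proposed the *witness properties* as the guarantee that a logic programming system should offer. He obtained them by restricting Prolog's "hard" cut to a "firm" cut, which flounders unless its inputs are ground. He expressed the belief that firm cut was the best compromise then known between power and consistency.

In this paper, we show that a much larger share of the speed of hard cut can be kept, in a system with a purely logical reading. On finite-domain goals, what decides whether a cut can be removed at polynomial cost is how hard it is to *prove* that the program has the witness properties.

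### 1.1 The Witness Properties and Their Proofs

The *success property* says that when a goal succeeds, so does one of its ground instances. The *failure property* says that when a goal fails, so do all its ground instances. Andrews asked for the largest part of Prolog with these properties: a semantics which has them, and under which no goal that has them flounders. He suggested that the answer might depend on the treatment of negation.

Read literally, the question has a negative answer (Proposition 16). We therefore allow programs to be rewritten, and ask which predicates can be kept at polynomial cost.

On goals of a fixed length over a finite domain, the failure property of a polynomial-time predicate is a propositional tautology. If the property can be proved by induction on polynomial-time notions, that is, in Cook's theory PV, then these tautologies have short extended Frege proofs. Such proofs are the raw material of our transformation.

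### 1.2 This Paper

We define a *deliberative* semantics for cut-free programs, with one fixed interpreter. It is sound for the Clark completion and has the witness properties for all programs and goals.

Our main results concern *solvers*. These are polynomial-time predicates on lists of bits and variables, whose answers are ground and succeed when asked again.

1. A solver has a polynomial-time cut-free program with the same first results if and only if its failure property has polynomial-time constructible extended Frege proofs (Theorem 7).
2. If these are Frege proofs, the program needs only the usual connectives. The only rule then added to sound negation as failure is a case split on an equation (Theorem 7).
3. Among the systems whose failure property is provable in PV, the deliberative semantics implements the largest class of solvers (Corollary 12).

The interpreter does not follow Prolog's order of execution, and the polynomial overhead is large. Our concern is with what is possible in principle.

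Section 2 reviews related work, and Section 3 fixes notation. Section 4 presents the semantics. Section 5 proves the main theorem. Section 6 gives an example and compares the system with firm cut, and Section 7 concludes. The longer routine proofs are in the Appendix.

## 2 Background and Related Work

The related work falls into three groups, concerning the cut, negation, and propositional complexity.

### 2.1 Cut and Its Replacements

Andrews gives a *liberal* semantics, which describes Prolog, and a *conservative* semantics, which describes firm cut. Debray and Warren (1990) remove many common cuts from source programs by static analysis. Neumerkel and Kral (2016) ask whether programmers must choose between purity and efficiency, and give a pure conditional for tests of term equality. Neither paper characterizes the impure programs that can be replaced.

Bourgaux et al. (2021) prove a completeness theorem of a similar spirit for decidable homomorphism-closed queries, without bounds on running time.

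### 2.2 Negation

Clark (1978) allows a non-ground negation to fail when the negated goal succeeds without binding anything. Dahl (1980) proposes delaying a negation, or blocking the bindings of its outer variables. Our treatment of guards borrows the second idea. Case analysis on equations comes from constructive negation (Chan 1988; Drabent 1995), although we need no general solver for equational formulas.

### 2.3 Monotone Circuits and Proofs

The failure property is a form of monotonicity, and known ways of guaranteeing it can be expensive. Bessiere et al. (2009) show that unit propagation has only the power of monotone circuits. It therefore cannot enforce the all-different constraint with polynomially many clauses, since matching has no small monotone circuits (Razborov 1985; Cavalar et al. 2025). Gwynne and Kullmann (2014) prove a similar result for parity constraints. Theorem 14 shows that sound negation with case analysis escapes this barrier.

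We use several standard tools. The form of our tautologies comes from monotone interpolation (Krajíček 1997). The search for a bit on which a failing and a succeeding goal conflict is the game of Karchmer and Wigderson (1990). Lemma 9 is a version of the Prover–Adversary game of Pudlák and Buss (1995). Buss et al. (2023) study general correspondences between proof systems and monotone models of computation.

What is new here, as far as we know, is the translation of a proof into a single logic program whose successes and failures both have short derivations.

## 3 Notation and Syntax

In this section, we define the target programs, the source predicates, and the notion of provability.

### 3.1 Cut-Free Programs

Terms include $0$, $1$ and lists. Formulas are given by

$$G ::= s=t \mid p(\vec t) \mid G \,\&\, G \mid G\vee G \mid \neg G \mid \exists x\,G \mid \mathit{let}\ x=(s=t\,?\,r_1:r_2)\ \mathit{in}\ G .$$

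The last form is the *lazy conditional*. It means $G[x:=r_1]$ if $s=t$, and $G[x:=r_2]$ otherwise. The ordinary *conditional* $(s=t\to B;C)$ abbreviates $(s=t\,\&\,B)\vee(\neg(s=t)\,\&\,C)$.

A *cut-free program* has one definition $p(\vec x)$ :- $G$ for each predicate. A list of clauses $p(\vec s)$ :- $B$ stands for the disjunction of the formulas $\exists\vec v\,([\vec x]=[\vec s]\,\&\,B)$, where $\vec v$ are the variables of the clause. A predicate is *definite* if neither it nor the predicates it depends on use $\neg$ or *let*.

A *choice* is a formula $\exists\vec x\,(H\,\&\,B)$ in which the *guard* $H$ is a call to a definite predicate. To run $H$ *quietly* is to find its first answer by ordinary Prolog, treating its variables other than $\vec x$ as constants.

### 3.2 Patterns and Solvers

A *pattern* of length $n$ is a list $t=[t_1,\dots,t_n]$ whose entries are $0$, $1$ or variables. Variables may be repeated. Ground inputs of other types can be written in binary as part of the list.

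The bit vector $\mathit{code}(t)$ has one bit for each pair of positions in $(0,1,t_1,\dots,t_n)$. The bit is 1 when the two entries are identical. A ground pattern $g$ of length $n$ is an instance of $t$ exactly when $\mathit{code}(t)\le \mathit{code}(g)$ bitwise.

A *solver* is a polynomial-time function $\rho$ on a polynomial-time decidable set of patterns, taken up to renaming. For each $t$ in this set, either

- $\rho(t)=\mathit{fail}$; or
- $\rho(t)$ is a ground pattern $g$ which is an instance of $t$, and $\rho(g)=g$.

The condition $\rho(g)=g$ is the success property, with the answer as the witness. The solver has the *failure property* if $\rho(g)=g$ never holds for an instance $g$ of a failing pattern. A solver may be computed by any means, including a Prolog program with hard cut, `var` and `assert`.

### 3.3 Provability

A *Frege system* is an implicationally complete finite set of sound schematic rules. We use the connectives $\wedge$, $\neg$ and $0$. An *extended Frege* proof may also introduce axioms $e\leftrightarrow\varphi$ with $e$ a new variable. A *refutation* of a CNF formula derives $0$ from its clauses. The choice of rules and connectives affects proof sizes only polynomially (Cook and Reckhow 1979; Krajíček 1995).

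**Definition 1.** The failure property of a solver $\rho$ is *EF-provable* if there are CNF formulas $F_n(\vec z,\vec u)$ and $S_n(\vec y,\vec w)$, on disjoint variables, such that:

1. Given $t$ of length $n$ with $\rho(t)=\mathit{fail}$, we can find in polynomial time an assignment satisfying $F_n$ with $\vec z=\mathit{code}(t)$.
2. Given $g$ of length $n$ with $\rho(g)=g$, we can find in polynomial time an assignment satisfying $S_n$ with $\vec y=\mathit{code}(g)$.
3. In time polynomial in $n$, we can construct $F_n$, $S_n$ and an extended Frege refutation of
$$W_n \;=\; F_n\wedge S_n\wedge\bigwedge_k(\neg z_k\vee y_k).$$

It is *Frege-provable* if the refutations are Frege refutations.

We call the clauses $\neg z_k\vee y_k$ *links*. The formulas $F_n$ and $S_n$ may simply describe the computations of $\rho$, or they may describe any other certificates.

We may assume that clauses have at most three literals. A longer clause can be split using new variables private to $F_n$ or $S_n$, and then recovered by a short derivation.

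Cook's theory PV has symbols for the polynomial-time functions, and induction for polynomial-time predicates. By Cook's theorem, the propositional translations of a universal theorem of PV have extended Frege proofs constructible in polynomial time (Cook 1975; Krajíček 1995).

**Lemma 2.** *Let $\mathit{Fail}(t,d)$ and $\mathit{Succ}(g,e)$ be predicates of PV. Suppose that a suitable $d$ can be found in polynomial time when $\rho(t)=\mathit{fail}$, and a suitable $e$ when $\rho(g)=g$. If PV proves that $\mathit{Fail}(t,d)$ and $\mathit{Succ}(g,e)$ never both hold when $g$ is an instance of $t$, then the failure property of $\rho$ is EF-provable.*

*Proof.* Take the circuit which checks that its input contains $\vec z$, $t$ and $d$ with $\mathit{Fail}(t,d)$ and $\vec z=\mathit{code}(t)$. Let $F_n$ describe this circuit gate by gate and assert its output. Define $S_n$ likewise.

PV proves that the two checks exclude $\vec z\le\vec y$. Cook's theorem gives extended Frege proofs of this statement. The gate variables of $F_n$ and $S_n$ are proved equivalent, one at a time, to the corresponding extension variables. This refutes $W_n$. ∎

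## 4 The Deliberative Operational Semantics

We first give the rules, which determine what results are permitted. We then give the interpreter which searches for derivations, and prove its basic properties.

### 4.1 The Rules

The judgements are "$\Delta\vdash\alpha$ fails" and "$\Delta\vdash G$ holds". Here $\alpha$ is a stack of formulas, any one of which may be selected. The finite set $\Delta$ contains *assumptions*, of the forms $s\ne t$ and $r=(s=t\,?\,r_1:r_2)$.

An equation $s=t$ is *excluded* if its sides do not unify, or if $\Delta$ contains $s\neq t$ or $t\ne s$. It is *decided* if it is excluded or its sides are identical.

In the rules, $\sigma$ is the mgu of $s$ and $t$ given by the algorithm of Martelli and Montanari (1982). The variable $x'$ does not occur in the conclusion. We omit $\Delta$ where it is unchanged.

The fragment **[Basic]** is ordinary sound negation as failure.

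| $G$ | "$G,\alpha$ fails" follows from | "$G$ holds" follows from |
|---|---|---|
| $s=t$ | no premise, if $s=t$ is excluded; or $\Delta\sigma\vdash\alpha\sigma$ fails | no premise, if $s$ and $t$ are identical |
| $B\,\&\,C$ | $B,C,\alpha$ fails | $B$ holds and $C$ holds |
| $B\vee C$ | $B,\alpha$ fails and $C,\alpha$ fails | $B$ holds, or $C$ holds |
| $\exists x\,B$ | $B[x:=x'],\alpha$ fails | $B[x:=r]$ holds for some term $r$ |
| a call with instantiated body $B$ | $B,\alpha$ fails | $B$ holds |
| $\neg B$ | $B$ holds | $B$ fails |

The fragment **[Cases]** has one rule, in which $J$ is either kind of assertion:

$$\text{Split:}\qquad\frac{\Delta\sigma\vdash J\sigma\qquad \Delta,\,s\ne t\vdash J}{\Delta\vdash J}$$

The left premise is absent if $s$ and $t$ do not unify.

The fragment **[Lazy]** has two rules.

- **Let.** In either kind of judgement, the formula $\mathit{let}\ x=(s=t\,?\,r_1:r_2)\ \mathit{in}\ B$ becomes $B[x:=x']$ in the premise, and $x'=(s=t\,?\,r_1:r_2)$ is added to $\Delta$.
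- **Absurd.** Every judgement follows if $\Delta$ is *absurd*. This means that $\Delta$ contains some $r=(s=t\,?\,r_1:r_2)$ for which either $s$ and $t$ are identical and $r=r_1$ is excluded, or $s=t$ and $r=r_2$ are both excluded.

### 4.2 The Interpreter

Two procedures build derivations from the root upward. Either may get stuck or diverge.

- *Refute* derives "$\alpha$ fails". It selects an equation if the stack has one, and otherwise the last formula. New formulas take the place of the selected one.
- *Confirm* derives "$G$ holds". At a disjunction it tries the left side, and then the right side if it gets stuck. At $\exists\vec x\,(H\,\&\,B)$, where $H$ is an equation or a guard, it runs $H$ quietly. This supplies the witnesses and a derivation for $H$, and it continues with $B$.

Both procedures apply Absurd whenever they can. At a conditional whose test is undecided, both apply Split to the test. At a decided conditional they continue with the appropriate branch; the rules of [Basic] dispose of the rest in a constant number of steps.

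Given a goal $G$, the interpreter interleaves three processes, with $\Delta$ initially empty.

1. Refute $G$, and return *fail*.
2. Run $G$ as Prolog would, but treat negations and *let* formulas as true and run the guards of choices quietly. If this gives $\theta$, confirm $G\theta$ and return $\theta$.
3. Enumerate all derivations. Return *fail* on finding "$G$ fails", or the empty substitution on finding "$G$ holds".

The first result returned is the result of $G$. The third process ensures that the witness properties do not depend on the first two. Time is measured on a Turing machine which writes out the derivation, with its terms and unification steps, in full.

For example, consider Andrews' two counterexamples for Prolog. The goal $\neg(x=0)\,\&\,x=1$ fails in Prolog, but here succeeds with $x:=1$. The goal $\neg\neg(x=0)\,\&\,x=1$ succeeds in Prolog, but here fails.

### 4.3 Properties

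Truth and falsity below refer to any three-valued Herbrand model of the completion. Such a model always exists (Fitting 1985).

**Theorem 3 (Soundness).** *Let $\gamma$ be a ground substitution satisfying $\Delta$. If $\Delta\vdash G$ holds, then $G\gamma$ is true. If $\Delta\vdash\alpha$ fails, then some member of $\alpha\gamma$ is false.*

**Lemma 4 (Instantiation).** *Every instance of a derivable judgement is derivable.*

*Proofs.* See Appendix A.1. ∎

**Theorem 5 (Witness Properties).** *For every cut-free program, if $G$ succeeds with $\theta$, then every ground instance of $G\theta$ succeeds. If $G$ fails, then every instance of $G$ fails.*

*Proof.* By Lemma 4, the instance has a derivation of the required kind, which the third process will eventually find. By Theorem 3, no process can return the opposite outcome. ∎

The consistency of the rules also has a feasible proof.

**Lemma 6 (Feasible Consistency).** *For each cut-free program and predicate $q$, PV proves that "$\vdash q(t)$ fails" and "$\vdash q(g)$ holds" do not both have derivations when the ground pattern $g$ is an instance of the pattern $t$.*

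*Proof.* See Appendix A.2. ∎

## 5 Eliminating the Cut

In this section, we state and prove the main theorem. We say that a predicate $q$ *implements* a solver $\rho$ if, for every $t$ in the domain of $\rho$, the interpreter returns the result of $\rho$ on $q(t)$ in time polynomial in the length of $t$. That is, it returns *fail* when $\rho$ does, and otherwise a substitution $\theta$ with $t\theta=\rho(t)$.

**Theorem 7 (Elimination of the Cut).** *Let $\rho$ be a solver.*

1. *Some cut-free program implements $\rho$ if and only if the failure property of $\rho$ is EF-provable.*
2. *If the failure property is Frege-provable, the program can be chosen without* let*. Its derivations then use only [Basic] and [Cases].*

### 5.1 Overview

The program describes a game between a *refuter*, who owns the variables of $F_n$, and a *confirmer*, who owns those of $S_n$. If both have satisfying assignments, some link is false. That link names two entries which are identical in the refuter's pattern and different in the confirmer's. The game looks for such a link, and ends by asserting that these two entries of the actual goal differ.

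Each player must win against exponentially many assignments of the other. A derivation achieves this by leaving the opponent's moves as unbound variables, and splitting on only a few of them. The refutation of $W_n$ tells us which ones.

We describe games by *scripts* (Section 5.2), turn scripts into programs (Section 5.3), and obtain scripts from refutations (Sections 5.4 and 5.5).

### 5.2 Scripts

A *register* is $0$, $1$, $\mathit{sel}(i,a,b)$ or $\mathit{lazy}(c,a,b)$. Here $i$ is a variable of $W_n$, and $a,b,c$ are registers.

A *script* consists of a list of registers, each referring only to earlier ones, and a binary tree. Each inner node of the tree asks about a register, and has one child for the answer 0 and one for the answer 1. No register is asked about twice on a path, and the registers $0$ and $1$ count as already answered. Each leaf is labelled with two positions in $(0,1,t_1,\dots,t_n)$.

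A player who has an assignment to his or her own variables makes a *run* of the script as follows. First, each register receives a term as its value.

- The registers $0$ and $1$ have themselves as values.
- If the player owns $i$, then $\mathit{sel}(i,a,b)$ receives the value of $a$ when $i$ is true, and that of $b$ when $i$ is false. Otherwise it receives a fresh variable.
- The register $\mathit{lazy}(c,a,b)$ receives a fresh variable $r$. The assumption $r=(c=0\,?\,a:b)$ is made about the values.

The player then descends the tree. At a question about a value $r$, the run takes the answer 0 if $r$ is $0$, and the answer 1 if $r=0$ is excluded. Otherwise it takes both answers, substituting $0$ for $r$ in the first case and assuming $r\ne0$ in the second.

A variable assumed nonzero is never later set to $0$. Hence the following holds at every node reached.

> (∗) A register answered 0 has the value $0$. A register answered 1 has as its value either $1$ or a variable assumed nonzero.

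A run *wins* a leaf if its assumptions there are absurd, or if the two labelled entries of the player's pattern are identical (for the refuter) or distinct constants (for the confirmer).

A script is *adequate* if a run wins every leaf it reaches in each of two cases:

- the refuter has a pattern $t$ and an assignment satisfying $F_n$ with $\vec z=\mathit{code}(t)$;
- the confirmer has a ground pattern $g$ and an assignment satisfying $S_n$ with $\vec y=\mathit{code}(g)$.

### 5.3 The Program

**Lemma 8.** *Suppose that conditions 1 and 2 of Definition 1 hold, and that adequate scripts can be constructed in time polynomial in $n$. Then a cut-free program implements $\rho$. If the scripts have no lazy registers, the program needs no* let.

*Proof.* The main part of the program is as follows. Indices are written in unary, as lists.

```
q(X) :- ∃Y ∃Ss (yes(X,Y,Ss) &
                (X = Y & ¬∃Fs (no(X,Fs) & ¬start(X,Fs,Ss))))

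play(get(I,K), L, Fs, Ss) :- fetch(I, L, K, L, Fs, Ss)
play(selS(I,K), [A,B|L], Fs, Ss) :-
      ∃R (pick(I,Ss,A,B,R) & play(K,[R|L],Fs,Ss))
play(selF(I,K), [A,B|L], Fs, Ss) :-
      ¬∃R (pick(I,Fs,A,B,R) & ¬play(K,[R|L],Fs,Ss))
play(lazy(K), [C,A,B|L], Fs, Ss) :-
      let R = (C=0 ? A : B) in play(K,[R|L],Fs,Ss)
play(ask(K0,K1), [R|L], Fs, Ss) :-
      (R=0 → play(K0,L,Fs,Ss) ; play(K1,L,Fs,Ss))
play(differ, [A,B|L], Fs, Ss) :- ¬(A=B)

fetch([], [R|M], K, L, Fs, Ss)    :- play(K,[R|L],Fs,Ss)
fetch([J|I], [R|M], K, L, Fs, Ss) :- fetch(I,M,K,L,Fs,Ss)

pick([], [1|M], A, B, A)
pick([], [0|M], A, B, B)
pick([J|I], [V|M], A, B, R) :- pick(I,M,A,B,R)

same(U,U,1)
same(U,V,0)
```

The predicate `play` is a stack machine, and `get` copies an item to the top of the stack. A script is compiled into a ground term for it. Each register, question or leaf becomes the necessary `get` instructions followed by one further instruction. A *sel* register becomes `selS` or `selF` according to its owner. The `lazy` clause is omitted if it is not needed.

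The definite predicates `yes` and `no` begin by applying `same` to every pair of entries of `[0,1|X]`. When they are run quietly on $t$, the first answer to this part is $\mathit{code}(t)$. They then simulate polynomial-time Turing machines in the standard way (Tärnlund 1977). If $\rho(t)=\mathit{fail}$, then `no` returns the refuter's assignment. If $\rho(t)=g$, then `yes` returns $g$ and the confirmer's assignment for $g$. Finally, `yes` checks that `Y` is a list of bits.

The predicate `start` counts the entries of `X`, simulates the machine that constructs the script, and builds the compiled term `K`. It then calls `play(K,[0,1|X],Fs,Ss)`. We write it with one clause for each transition, whose body is a single call.

Every call that arises in `start`, `play` or `fetch` is an instance of one clause head and unifies with no other. On such a call, both *refute* and *confirm* pass to the body of that clause in a constant number of steps. Up to renaming, they bind only the variables of the clause.

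Suppose that $\rho(t)=\mathit{fail}$. *Refute* leaves `yes` unselected and `Ss` unbound, binds `Y`, and reaches the negation. *Confirm* runs `no`, which makes `Fs` ground, and then asks *refute* to deal with `start`. From here on, every call of `play` is being refuted.

- At `selS`, the variable `R` is fresh and `pick` is left unselected.
- At `selF`, *confirm* runs `pick`, which chooses `A` or `B` according to `Fs`.
- At `lazy`, the rule Let applies.
- At `ask`, the rule Split applies if the test is undecided.

This is the refuter's run. By adequacy, every branch is closed by Absurd or reaches $\neg(A=B)$ with identical sides. So $q(t)$ is refuted.

Suppose that $\rho(t)=g$. The second process runs `yes` quietly, unifies $t$ with $g$, and confirms $q(g)$. Since $\rho(g)=g$, running `yes` again makes `Ss` ground. The variable `Fs` stays unbound, and every call of `play` is being confirmed. The treatments of `selS` and `selF` are exchanged, so this is the confirmer's run. Every branch is closed by Absurd or reaches $\neg(A=B)$ with distinct constants. So $q(g)$ is confirmed.

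In both cases each instruction of the compiled script is executed at most once, and all judgements have polynomial size. The time is therefore polynomial.

By Theorem 3, no other process returns the opposite outcome. The third process cannot succeed on a non-ground $t$, because $q$ is true only of lists of bits. On a ground $t$, its answer is the correct one. ∎

### 5.4 Scripts from Extended Frege Refutations

The *gates* of a refutation are its distinct subformulas, with each extension variable identified with its defining formula. A set of answers *violates* a gate if the gate and its inputs have been answered, and the answers contradict its truth table.

**Lemma 9.** *From a refutation of $W_n$ we can construct in polynomial time a tree of questions about gates, such that the answers at each leaf either violate a gate or falsify all literals of a clause of $W_n$.*

*Proof.* Ask about the lines in order until one is answered 0. The last line is the constant $0$, and counts as so answered.

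If this line is a clause, ask about all its subformulas. If it is an axiom $e\leftrightarrow\varphi$, ask about $\varphi$ and the connectives expressing the equivalence. If it is derived by a rule, ask about the instances of all subformulas of the rule's schema. Skip any question already asked. Each case takes a bounded number of questions, so the tree has size linear in the number of lines.

Suppose that no gate is violated. Then the line is not an extension axiom, since $e$ and $\varphi$ have the same answer. It is not derived by a rule, since the rule is sound and its premises were answered 1. So it is a clause, and all its literals are false. ∎

We now relate answers to the players' variables. If $\mathit{sel}(i,a,b)$ and $b$ have different answers, we call this *evidence that $i$ is true*. If $\mathit{sel}(i,a,b)$ and $a$ have different answers, we call it *evidence that $i$ is false*.

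By (∗), registers with different answers have different values. Evidence about a player's own variable is therefore always correct in that player's run. This lets us label three kinds of leaf.

- **(F)** There is evidence against every literal of a clause of $F_n$, or evidence both ways about a variable of $F_n$. The refuter never reaches such a leaf. Label it $(0,1)$, so that the confirmer wins.
- **(S)** The same holds for $S_n$. The confirmer never reaches such a leaf. Label it $(0,0)$, so that the refuter wins.
- **(L)** There is evidence that $z_k$ is true and $y_k$ is false. Label the leaf with the $k$th pair of positions. If the refuter reaches it, these entries of $t$ are identical. If the confirmer reaches it, these entries of $g$ are distinct constants. Each player therefore wins.

**Lemma 10.** *From an extended Frege refutation of $W_n$ we can construct an adequate script in polynomial time.*

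*Proof.* Give each gate a register:

$$r_0=0,\qquad r_i=\mathit{sel}(i,1,0),\qquad r_{\neg\varphi}=\mathit{lazy}(r_\varphi,1,0),\qquad r_{\varphi\wedge\psi}=\mathit{lazy}(r_\varphi,0,r_\psi).$$

Use the tree of Lemma 9. An answer for $r_i$ is evidence about $i$, so a leaf with a falsified clause is of kind (F), (S) or (L).

At any other leaf, some gate with register $\mathit{lazy}(c,a,b)$ is violated. Either $c$ is answered 0 and the answer for the gate differs from that for $a$, or $c$ is answered 1 and it differs from that for $b$. By (∗), the assumptions are then absurd in either run. ∎

### 5.5 Scripts from Frege Refutations

Without lazy registers, neither player can name the value of a gate that depends on the other's variables. We instead let the players evaluate a formula together, by passing values along a branching program. Define

$$\begin{aligned}
[0](a,b)&=b, & [i](a,b)&=\mathit{sel}(i,a,b),\\
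[\neg\varphi](a,b)&=[\varphi](b,a), & [\chi\wedge\psi](a,b)&=[\chi]\big([\psi](a,b),\,b\big).
\end{aligned}$$

Let $|\varphi|$ be the number of occurrences of variables and constants in $\varphi$. In the last equation, we name the conjuncts so that $|\chi|\le|\psi|$.

The register $[\varphi](a,b)$ is meant to equal $a$ if $\varphi$ is true, and $b$ if it is false. Its construction creates at most $|\varphi|$ registers. The difficulty is that a run has no assumptions about the opponent's moves, so a violated gate is no longer absurd. We must trace the violation to one player.

**Lemma 11.** *From a Frege refutation of $W_n$ we can construct an adequate script without lazy registers in polynomial time.*

*Proof.* We extend the notion of evidence to formulas. Different answers for $[\varphi](a,b)$ and $b$ are evidence that $\varphi$ is true. Different answers for $[\varphi](a,b)$ and $a$ are evidence that it is false. A *conflict at $\varphi$* is evidence of both kinds, possibly with different $a$ and $b$.

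Evidence about $\neg\varphi$ is the opposite evidence about $\varphi$. There can be no evidence that $0$ is true. For a conjunction, put $m=[\psi](a,b)$ and $r=[\chi](m,b)$, and ask about $m$. There are two cases.

1. Suppose the evidence says that $\chi\wedge\psi$ is false, so the answers for $r$ and $a$ differ. If $m$ differs from $a$, we have evidence that $\psi$ is false. Otherwise $r$ differs from $m$, which is evidence that $\chi$ is false.
2. Suppose it says that $\chi\wedge\psi$ is true, so the answers for $r$ and $b$ differ. This is already evidence that $\chi$ is true. If $m$ differs from $b$, we have evidence that $\psi$ is true. Otherwise $r$ differs from $m$, and we have a conflict at $\chi$.

We claim that a conflict at $\varphi$ can be reduced to a conflict at a variable, by a tree of questions with at most $|\varphi|^2$ leaves. The proof is by induction on $\varphi$, and only conjunctions need attention.

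Apply case 1. It gives either a conflict at $\chi$, or evidence that $\psi$ is false. In the second event, apply case 2, which gives a conflict at $\psi$ or at $\chi$. Since $|\chi|\le|\psi|$, the number of leaves is at most

$$2|\chi|^2+|\psi|^2\le(|\chi|+|\psi|)^2 .$$

This proves the claim.

Now take the tree of Lemma 9, asking about $[\varphi](1,0)$ for each gate $\varphi$. Throughout, skip questions about registers already answered. Each answer is evidence that the gate has the answered value. A leaf with a falsified clause is therefore of kind (F), (S) or (L).

At a leaf with a violated negation, we have a conflict at its argument. At a leaf with a violated conjunction, case 1 or case 2 gives a conflict at one of the conjuncts. Extend these leaves by the trees of the claim. Every new leaf has a conflict at a variable, and so is of kind (F) or (S).

Every register used is created in the construction of some $[\varphi](1,0)$, where $\varphi$ is a subformula of the refutation. Both the list of registers and the tree thus have polynomial size. ∎

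### 5.6 Results

*Proof of Theorem 7.* Lemmas 8 and 10 give the "if" direction of part 1. Lemmas 8 and 11 give part 2.

For the converse, suppose that $q$ implements $\rho$. Let $\mathit{Fail}(t,d)$ say that $d$ derives "$\vdash q(t)$ fails", and let $\mathit{Succ}(g,e)$ say that $e$ derives "$\vdash q(g)$ holds". The interpreter finds these derivations in polynomial time. By Lemmas 6 and 2, the failure property is EF-provable. ∎

Call a logic programming system *feasibly consistent* if its computations can be checked in polynomial time and, for each program, PV proves that no pattern has a failing computation while a ground pattern that is an instance of it has a successful one.

**Corollary 12 (Maximality).** *The deliberative semantics is feasibly consistent. It implements every solver for which some feasibly consistent system produces the computations in polynomial time.*

*Proof.* The first statement is Lemma 6. The second follows from Lemma 2 and Theorem 7. ∎

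The argument applies equally to a single Prolog program with hard cut, whenever it computes a solver whose failure property is provable in PV.

We do not claim that every solver with the failure property is covered. However, a counterexample would settle an open problem in proof complexity. A proof system is *p-optimal* if the proofs of any other can be translated into it in polynomial time (Krajíček and Pudlák 1989).

**Corollary 13.** *If some solver with the failure property has no cut-free implementation, then extended Frege is not p-optimal.*

*Proof.* Let $F_n$ and $S_n$ describe the computations of the solver. Then the $W_n$ form a polynomial-time sequence of unsatisfiable formulas. Add their negations as axioms to a proof system. If extended Frege were p-optimal, translating these one-line proofs would make the failure property EF-provable. ∎

## 6 Example and Comparison

In this section, we apply the main theorem to the example of the Introduction. We then show that firm cut cannot do the same, and that some rewriting of programs is unavoidable.

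### 6.1 Permutation Matrices

Read a pattern of length $m^2$ as an $m\times m$ matrix. Completing it to a permutation matrix is the Boolean form of the all-different constraint on $m$ variables with $m$ values.

**Theorem 14.** *There is a cut-free program without* let *which, on every square pattern without repeated variables, returns a permutation matrix that is an instance of the pattern, or fails if there is none. It runs in polynomial time in the deliberative semantics.*

*Proof.* Call a cell *allowed* if its entry is not $0$ and no other cell in its row or column contains $1$. The completions are exactly the perfect matchings on allowed cells. A matching algorithm therefore gives a solver. By Theorem 7, it suffices to show that its failure property is Frege-provable.

Write $z^0_c,z^1_c,y^0_c,y^1_c$ for the code bits which compare cell $c$ with $0$ and $1$. Let $S_n$ say that no cell is both $0$ and $1$, that each row contains a $1$, and that no row or column contains two.

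By König's theorem, when there is no completion we can find at most $m-1$ lines (rows or columns) covering the allowed cells. Let $h_{\ell,r}$ mean that $\ell$ is the $r$th of these lines. Let $F_n$ say that each $r<m$ has at most one line. Let it also say, for each cell $c$, that one of the following is true:

- $z^0_c$;
- $z^1_{c'}$, for another cell $c'$ in the same row or column;
- $h_{\ell,r}$, for some $r$ and some line $\ell$ through $c$.

To refute $W_n$, put

$$P_{i,r}=\bigvee_j\Big(y^1_{ij}\wedge(h_{\mathrm{row}\,i,\,r}\vee h_{\mathrm{col}\,j,\,r})\Big).$$

If $y^1_c$ is true, the links and $S_n$ rule out the first two alternatives for $c$. This gives $\bigvee_r P_{i,r}$ for each row $i$.

If $P_{i,r}$ and $P_{i',r}$ both hold with $i\ne i'$, then the $r$th line contains two 1s, contrary to $S_n$.

Both derivations consider only polynomially many cases. They yield a substitution instance of the negated pigeonhole principle for $m$ pigeons and $m-1$ holes. That formula has Frege refutations constructible in polynomial time (Buss 1987). ∎

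### 6.2 Inadequacy of the Conservative Semantics

**Proposition 15.** *Let $m\ge2$. Suppose that, in Andrews' conservative semantics, a predicate succeeds on all $2m\times2m$ permutation matrices, and fails on all patterns of that size which have no repeated variable and no completion. Then one of its failing computations has at least $2^{(m-3)/2}/m$ judgements.*

*Proof.* See Appendix A.3. ∎

**Proposition 16.** *No effective semantics both has the failure property and returns the Prolog result on every goal that has the witness properties in Prolog.*

*Proof.* Given a Turing machine $M$, let $h$ be a definite predicate which terminates on ground terms, and succeeds on exactly the lists whose length is at least the running time of $M$. Define $p(x)$ :- $\neg(x=0)\,\&\,h(x)$.

In Prolog, $p(x)$ fails, and it has the witness properties exactly when $M$ does not halt. Ground goals always have the properties, so the supposed semantics agrees with Prolog on them. It therefore fails on $p(x)$ exactly when $M$ does not halt. This would make non-halting recursively enumerable. ∎

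## 7 Conclusions

The contributions of this paper are as follows.

- We have defined a logically sound semantics for cut-free programs which has the witness properties for every program.
- For polynomial-time solvers on finite-domain goals, we have shown that the cut can be eliminated at polynomial cost exactly when the failure property is EF-provable.
- We have shown that case analysis alone suffices when the property is Frege-provable. This covers permutation matrices, for which firm cut needs exponential time.

The original algorithm still runs inside the transformed program, on a ground copy of the goal. However, the system no longer has to trust it. An error in the algorithm or in the script may change the relation defined, or make the program slow, but it cannot break the witness properties.

Several questions remain open.

- Does the theorem extend to arbitrary terms? Our players agree on a script because the length of a pattern is visible in all its instances.
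- Can the whole sequence of answers be preserved, as well as the first result?
- Is the lazy conditional necessary, and what is the exact power of programs without it?
- Can the overhead be made small enough for practical use?

## Appendix A: Proofs of Results

### A.1 Soundness and Instantiation

**Proof of Theorem 3.** We use induction on the derivation, with cases on the last rule.

An excluded equation is false under every $\gamma$ satisfying $\Delta$. Hence no $\gamma$ satisfies an absurd $\Delta$. Together with the reflexivity of equality, this settles the rules without premises.

If $s\gamma$ and $t\gamma$ are identical, then $\sigma\gamma=\gamma$, and we use the premise containing $\sigma$ in the equation rule or in Split. Otherwise the selected equation is false, or the right premise of Split applies.

In the failure rule for $\exists$, apply the induction hypothesis with every ground value for $x'$. Either a member of $\alpha\gamma$ is false, or all instances of $B\gamma$ are.

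For Let, give $x'$ the value of the conditional. The remaining rules follow from the three-valued truth tables, and from the fact that a call has the same truth value as its body. ∎

**Proof of Lemma 4.** We use induction on the derivation. Let $\xi$ be the substitution, and rename fresh variables away from it. Identity of terms, exclusion and absurdity are all preserved by $\xi$, so only premises containing $\sigma$ need attention.

If $s\xi$ and $t\xi$ do not unify, no such premise is required. If they have an mgu $\sigma'$, then $\xi\sigma'=\sigma\xi'$ for some $\xi'$. The required premise is the instance of the old one under $\xi'$. ∎

### A.2 Feasible Consistency

**Proof of Lemma 6.** We give an argument which uses only polynomial-time functions and induction on polynomial-time predicates.

Represent ground terms by the nodes of a table. Each node is a function symbol with a list of earlier nodes, and no two nodes are alike. A *valuation* maps finitely many variables to nodes, and all others to $0$. Evaluating a term adds at most one node for each of its symbols. Formulas are compared under valuations in the same way, with bound variables treated as canonically named constants.

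Induction on terms shows three facts.

- Two non-variable terms have the same value exactly when they have the same symbol and their arguments have the same values.
- No term has the value of one of its proper subterms.
- Evaluation commutes with substitution.

Induction along the recorded unification steps then shows the following.

> (U) If $s$ and $t$ have the same value, their unification does not fail, and each variable $x$ has the same value as $x\sigma$.

Hence an excluded equation is false under every valuation satisfying $\Delta$, and no valuation satisfies an absurd $\Delta$.

Suppose that both derivations exist. A *position* consists of

- a subderivation of "$\Delta\vdash G_1,\dots,G_k$ fails", with a valuation $\gamma$; and
- for each $i$, a subderivation of "$\Delta_i\vdash H_i$ holds", with a valuation $\gamma_i$.

We require each valuation to satisfy its assumptions, and $G_i$ under $\gamma$ to equal $H_i$ under $\gamma_i$. This is a polynomial-time condition. The two given derivations form a position, in which $\gamma$ sends $t$ to $g$.

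From any position we compute another, whose subderivations have smaller total size. None of the subderivations ends in Absurd. If one ends in Split, move to the premise chosen by its valuation, using (U) for the left premise.

Otherwise the failing subderivation selects some $G_i$, and the subderivation for $H_i$ ends in the rule for the same connective.

- *Equation.* The sides of $H_i$ are identical, so $G_i$ is true under $\gamma$ and is not excluded. Move to the premise and drop $H_i$. By (U), this is a position.
- *Conjunction or call.* Move to the premises on both sides.
- *Disjunction.* On both sides, follow the disjunct used for $H_i$.
- *Existential.* Let $\gamma$ give the fresh variable the value that the witness has under $\gamma_i$, and move to both premises.
- *Let.* Give both fresh variables the value of the conditional, and move to both premises.
- *Negation.* The premises are "$B$ holds" and "$B'$ fails", where $B$ under $\gamma$ equals $B'$ under $\gamma_i$. These two alone form the new position.

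Each step takes polynomial time. It adds a number of nodes bounded by a fixed polynomial in the size of the derivations. The position after $j$ steps is therefore a polynomial-time function of the derivations and of $j$ in unary.

By induction on $j$, it is a position and its total size has fallen by at least $j$. This is impossible once $j$ exceeds the size of the two derivations. ∎

### A.3 The Conservative Semantics

**Proof of Proposition 15.** A conservative computation searches a tree of states from left to right, and branches at disjunctions. The test of a negation or a firm cut counts here as one step. The test must have no free variables, or the computation flounders. A failing computation contains a judgement for every node of its tree.

Let $t^0$ have $m$ diagonal $2\times2$ blocks of distinct variables, and zeros elsewhere. It has $2^m$ completions. For $1\le i\le m$, let $t^i$ be $t^0$ with block $i$ set to zero. Each $t^i$ fails. Let $T$ bound the sizes of these $m$ computations.

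Develop the search tree for $t^0$. At a node, call a block *free* if its current entries are all variables that occur in no other block. A block which is free at a node is also free at its ancestors. Call a node *open* if it has at least two free blocks. We develop only open nodes.

By induction along a branch, the following hold at each open node.

- If block $i$ is free, setting its variables to zero gives the node reached by the same choices in the tree for $t^i$.
- Any completion whose computation reaches a node by these choices is there in an instance of this state.

For equations and the positive connectives, this is the usual lifting argument. Suppose that the next step is a test, and let blocks $i$ and $j$ be free. Neither $t^i$ nor $t^j$ flounders, so every free variable of the test occurs in both blocks. The blocks share no variable. The test is therefore already closed, and has the same result in all these computations.

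It follows that there are at most $mT$ open nodes, with at most $2mT$ children. No open node is a success, since some $t^i$ would then succeed. So the successful branch of each completion passes through a child of an open node which has at most one free block.

Consider such a child, and join two blocks when they share a variable. In a completion, any one entry of a block determines the block. Each connected component thus admits at most two completions, and at most one if it has a non-variable entry.

A component with only variable entries is either a free block or has at least two blocks. There are therefore at most $(m+1)/2$ such components, and at most $2^{(m+1)/2}$ completions pass through the child.

Hence $2mT\cdot2^{(m+1)/2}\ge2^m$, which gives $T\ge2^{(m-3)/2}/m$. ∎
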